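\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,changepage,hyperref}
\usepackage[margin=2.8cm]{geometry}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\kl}{kl}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Pn}{\mathsf{P}^n}
\newcommand{\W}{\bm{W}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newenvironment{alg}[1]{\medskip\begin{adjustwidth}{1cm}{1cm}\noindent #1\begin{enumerate}}
{\end{enumerate}\end{adjustwidth}\medskip}

\title{Optimal estimation of Pauli channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flammia and Wallman showed that the error rates of an $n$-qubit Pauli channel can be learned to relative precision $\epsilon$ in the 2-norm from $O(\epsilon^{-2}n2^n)$ measurements, without ancillas and in the presence of unknown state preparation and measurement errors.
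We determine the optimal number of measurements for this task, up to a constant factor, for all $n$ and $\epsilon$.
It is not monotone in $n$.
It grows as $2^n\epsilon^{-2}$ until it reaches $\Theta(\epsilon^{-3})$ at $2^n\approx 1/\epsilon$, and then it falls to $\Theta(\epsilon^{-2})$.
We first give a procedure that attains this rate, runs in time $\mathrm{poly}(n,1/\epsilon)$, and needs no spectral gap.
It uses the same benchmarking sequences as Flammia and Wallman, in random stabilizer bases.
We then prove a matching lower bound, which holds even for adaptive protocols with perfect preparations and measurements and arbitrarily many channel uses per measurement.
The procedure is also optimal in its total number of channel uses.
These statements assume that the total error rate is known within a factor of two; removing this assumption costs an additive term that is nearly logarithmic in the inverse error rate.
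\end{abstract}

\section{Introduction}

Randomized compiling turns the noise in a quantum device into a Pauli channel~\cite{WE}, that is, a probability distribution $\bm p$ over the $4^n$ Pauli errors on $n$ qubits.
A useful method for learning $\bm p$ has to meet two demands.
Its precision should scale with the total error rate $\eta=1-p_0$, which may be tiny.
It should also be insensitive to state preparation and measurement (SPAM) errors, which may be far larger than $\eta$.

Flammia and Wallman~\cite{FW} met both demands.
Their first main result is an estimate with
\begin{align}\label{eq:goal}
\|\hat{\bm p}-\bm p\|_2\le\epsilon\,(1-p_0)
\end{align}
from $O(\epsilon^{-2}n2^n)$ measurements, where the implied constant depends on the spectral gap of the channel.
They asked for lower bounds and for procedures with better scaling.
Later work has addressed both questions in other norms, as we review below.
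To our knowledge, the optimal cost of the guarantee~\eqref{eq:goal} has remained unknown, even in the absence of SPAM errors.

\subsection{Summary of Results}

Write $d=2^n$. We show that the optimal number of measurements is of order
\begin{align}\label{eq:rate}
N^\star(d,\epsilon)=
\begin{cases}
\dfrac{d}{\epsilon^{2}} & \text{if } d\le\epsilon^{-1},\\[2ex]
\dfrac{\log(\mathrm{e}d^2\epsilon^2)}{d\,\epsilon^{4}} & \text{if } \epsilon^{-1}\le d\le\epsilon^{-2},\\[2ex]
\dfrac{1}{\epsilon^{2}}\cdot\dfrac{\log(\mathrm{e}d)}{\log(\mathrm{e}d\epsilon^2)} & \text{if } d\ge\epsilon^{-2}.
\end{cases}
\end{align}
The statements in this section are informal.
Our noise model is that of Ref.~\cite{FW}: the noise on Pauli gates is gate-independent, time-stationary and Markovian, and SPAM errors reduce each measured signal by at most half.
Section~\ref{sec:model} gives the details.

\begin{result}[Informal statement of Theorem~\ref{thm:upper}]
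An estimate satisfying Eq.~\eqref{eq:goal} with high probability can be obtained from $O(N^\star)$ measurements, sequences of $O(1/\eta)$ gates, and $\mathrm{poly}(n,1/\epsilon)$ classical computation.
If the order of magnitude of $\eta$ is not known in advance, then $\tilde O(\log\frac1\eta)$ further measurements suffice to find it.
\end{result}

We always have $N^\star\le\min\{d\epsilon^{-2},2\epsilon^{-3}\}$, and $N^\star\le3\epsilon^{-2}$ once $n\ge3\log_2(1/\epsilon)$.
At fixed precision, the factor $n2^n$ of Ref.~\cite{FW} is therefore replaced by a constant.
No sparsity, locality or spectral gap is assumed.

Our second result shows that all three regimes in Eq.~\eqref{eq:rate}, including the logarithms, are intrinsic to the problem.

\begin{result}[Informal statement of Theorem~\ref{thm:lower}]
Every ancilla-free protocol that guarantees Eq.~\eqref{eq:goal} makes $\Omega(N^\star)$ measurements and $\Omega(N^\star/\eta)$ uses of the channel.
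This holds even if it is adaptive, has no SPAM errors, and applies arbitrary operations between repeated uses of the channel.
\end{result}

Robustness to SPAM thus costs only a constant factor in this model, and adaptivity gains at most a constant factor.
The worst case over $n$ is $\Theta(\epsilon^{-3})$, and beyond $d\approx1/\epsilon$ larger systems are \emph{easier} to characterize.
The reason is that only about $\epsilon^{-2}$ errors can matter at precision $\epsilon$, whatever the value of $n$, while the number of syndromes available to tell them apart grows with $n$.
Corollary~\ref{cor:diamond} records the consequence for the diamond norm.

\subsection{Proof techniques}

A stabilizer measurement sorts the $d^2$ errors into $d$ syndromes, so a random stabilizer group acts as a hash function.
The ratio estimator of Refs.~\cite{HHFFW,FW} removes SPAM from the hashed distribution at a constant cost in the 2-norm.
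We combine several hashes by taking medians, as in the count sketch~\cite{CCF}, and we repeat on the residual at increasing precision, as in iterative sparse recovery~\cite{GLPS}.

The main obstacle is that the estimation errors are biased and depend on the hash in an unknown way, because every basis has its own SPAM errors.
The usual analysis of the count sketch does not cover this.
We show that any such errors split into two parts (Proposition~\ref{prop:sketch}).
One is uniformly small and decreases under averaging.
The other may be concentrated, but its 2-norm is small.
Projection onto the simplex handles both without losing a logarithm.

For the lower bound, we plant $k$ equally likely errors at random positions.
The information in one measurement, however long the preceding sequence, is bounded by the Holevo capacity of the planted channel.
The key step is to show that this capacity is $O(d/k)$ on average, with no logarithmic factor (Proposition~\ref{prop:capacity}).
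We use a net of constant resolution, following Aubrun~\cite{Aub}, and we control the best input state through its mutual information with the channel, in the spirit of Russo and Zou~\cite{RZ}.

\subsection{Comparison with Prior Work}

With its dependence on the spectral gap $\Delta$ restored, the procedure of Ref.~\cite{FW} uses $\tilde O(\epsilon^{-2}2^n\log\frac1\Delta)$ measurements and sequences of length $O(1/\Delta)$.
The gap is at most $2\eta$ and can vanish.
The second result of that paper estimates any $s$ prescribed error rates in the $\infty$-norm.
Applied to all $4^n$ errors at precision $\epsilon^2$, it gives Eq.~\eqref{eq:goal} from $\tilde O(n\epsilon^{-8}\log\frac1\Delta)$ measurements, with exponential classical processing.

Flammia and O'Donnell~\cite{FO} obtain $\infty$-norm error $\epsilon\eta$ from $O(\epsilon^{-2}\eta^{-1}\log\frac n\epsilon)$ measurements.
This yields Eq.~\eqref{eq:goal} from $O(\epsilon^{-4}\eta^{-1}\log\frac n\epsilon)$ measurements, but it does not tolerate general SPAM errors.
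They propose efficient SPAM-tolerant estimation with no dependence on $\Delta$ as a goal for future work.
Theorem~\ref{thm:upper} achieves this, although it uses general stabilizer states where they use product states.
Harper, Yu and Flammia~\cite{HYF} already hash errors with stabilizer groups.
Their guarantee assumes a sparse, uniformly random support and an eigenvalue oracle with independent Gaussian noise.
O'Donnell and Sharma~\cite{OS} treat depolarizing SPAM of known strength on every qubit, at a cost of $\exp(O(n^{1/3}))$ for fixed precision.
Signals in their model can be exponentially small, so our results do not cover it.

With $n$ noiseless ancillas one can sample from $\bm p$ directly, and additive 2-norm error $\epsilon$ costs $\Theta(\epsilon^{-2})$ uses~\cite{FO,TY}.
Without ancillas, Fawzi, Oufkir and Stilck Fran\c{c}a~\cite{FOF} prove lower bounds in the diamond norm.
These are of order $d^3/\epsilon^2$ for nonadaptive protocols with a limited number of channel uses, and $d^2/\epsilon^2$ for adaptive ones.
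The latter improves to $d^{2.5}/\epsilon^2$ when $\epsilon=O(1/d)$ and each measurement follows a single use.
We follow them in applying Fano's method with a depolarizing reference channel.
In the 2-norm, their hard instances correspond to the first regime of Eq.~\eqref{eq:rate}.
The exponential lower bounds of Refs.~\cite{CZSJ,COZHJ,KLJ} concern learning every Pauli eigenvalue, which is a different task.

Finally, our problem resembles classical distribution estimation from short messages~\cite{AKLS,YGH}, where hashing and successive refinement also appear.
Proposition~\ref{prop:capacity} is an entropic counterpart of results on approximately randomizing channels~\cite{HLSW,DN,Aub}.

\section{Mathematical Preliminaries}

Logarithms are natural unless a base is shown, and all implied constants are universal.
We label Pauli operators $P_a$ by $a\in\Pn=\mathbb Z_2^{2n}$, so that $P_aP_b=(-1)^{\langle a,b\rangle}P_bP_a$ for the symplectic form $\langle\cdot,\cdot\rangle$.
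The matrix $\W$ has entries $W_{ab}=(-1)^{\langle a,b\rangle}$.
It is symmetric and $\W^2=d^2I$.

\subsection{Pauli channels}

Let $\mc D$ be the simplex of probability distributions on $\Pn$, and let $[\,\cdot\,]_{\mc D}$ be the Euclidean projection onto it.
We write $\bm 1_I$ for the point mass at $0$, $\bm u$ for the uniform distribution, and $\bm1$ for the all-ones vector.
Each $\bm p\in\mc D$ defines a channel $\mc E_{\bm p}(\rho)=\sum_ap_aP_a\rho P_a$ with eigenvalues $\bm f=\W\bm p$.
In particular, $\mc E_{\bm u}(\rho)=I/d$.
We assume that $\eta=1-p_0>0$.
The infidelity $r_g=1-f_g$ is twice the probability of an error that anticommutes with $P_g$, so
\begin{align}\label{eq:r}
0\le r_g\le2\eta,\qquad
\frac{1}{d^2-1}\sum_{g\ne0}r_g=\frac{d^2\eta}{d^2-1}\in\bigl[\eta,\tfrac43\eta\bigr].
\end{align}

It is convenient to write $N^\star(d,\epsilon)=\epsilon^{-2}\Phi(\epsilon^{-2})$, where
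\begin{align*}
\Phi(k)=\begin{cases}
\log(\mathrm ed)/\log(\mathrm ed/k)& 1\le k\le d,\\
(k/d)\log(\mathrm ed^2/k)& d\le k\le d^2,\\
d& k\ge d^2.
\end{cases}
\end{align*}
This function is continuous.
On each piece $\Phi(k)$ is nondecreasing and $\Phi(k)/k$ is nonincreasing, so rescaling $k$ by a constant changes $\Phi(k)$ by at most a constant factor.
Also $\Phi(k)\le2\sqrt k$.
Indeed, the first piece is at most $1+\log k$, the second equals $\sqrt k\,(1+2\log y)/y$ with $y=d/\sqrt k\ge1$, and the third is at most $\sqrt k$.

\subsection{Random stabilizer groups}

By a \emph{stabilizer group} we always mean a maximal one, that is, an $n$-dimensional subspace $\G\subset\Pn$ on which the form vanishes.
Its $d$ cosets are the syndromes.
A vector indexed by $\Pn$ is constant on these cosets exactly when it lies in the span of the columns of $\W$ indexed by $\G$.

\begin{lemma}\label{lem:pairs}
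For a uniformly random stabilizer group $\G$ and nonzero $b,c\in\Pn$,
\begin{align*}
\Pr(c\in\G)=\frac1{d+1},\qquad
\Pr(b,c\in\G)=\frac{d\cdot1[b=c]+1+W_{bc}}{(d+1)(d+2)}.
\end{align*}
\end{lemma}

\begin{proof}
The symplectic group acts transitively on the $d^2-1$ nonzero vectors, of which $\G$ contains $d-1$.
This gives the first formula and the case $b=c$ of the second.
Anticommuting pairs never lie in $\G$.
For $n\ge2$, the action is also transitive on the $(d^2-1)(d^2/2-2)$ ordered pairs of distinct commuting nonzero vectors, of which $\G$ contains $(d-1)(d-2)$.
For $n=1$ there are no such pairs.
\end{proof}

The next lemma is a form of the expander mixing lemma.
It allows arbitrary dependence on $\G$, which is how we will accommodate basis-dependent SPAM errors.

\begin{lemma}\label{lem:mixing}
Let $\G$ be a uniformly random stabilizer group.
Let $\bm U$ be a random real vector, arbitrarily correlated with $\G$, that is constant on the cosets of $\G$.
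Write $\E\bm U=c\bm1+\bm v$, where $c$ is the average entry of $\E\bm U$.
Then $\|\bm v\|_2^2\le\E\|\bm U\|_2^2/(d+1)$.
\end{lemma}

\begin{proof}
Let $\Pi_\G$ project onto the span of the columns of $\W$ indexed by $\G\setminus\{0\}$.
Then $\bm v=\E[\Pi_\G\bm U]$.
The columns of $\W$ are orthogonal and $\bm v\perp\bm1$, so Lemma~\ref{lem:pairs} gives $\E\|\Pi_\G\bm v\|_2^2=\|\bm v\|_2^2/(d+1)$.
By the Cauchy--Schwarz inequality,
\begin{align*}
\|\bm v\|_2^2=\E\bigl[(\Pi_\G\bm v)\cdot\bm U\bigr]\le\|\bm v\|_2\sqrt{\E\|\bm U\|_2^2/(d+1)}.&\qedhere
\end{align*}
\end{proof}

\subsection{Model assumptions}\label{sec:model}

Following Ref.~\cite{FW}, we call the noise \emph{GTM} if every Pauli gate $\mc P$ is implemented as $\mc P\Lambda$ for one fixed channel $\Lambda$, and every noisy preparation and measurement is described by a fixed state or POVM.
The unknown $\bm p$ is the vector of error rates of the Pauli twirl of $\Lambda$.
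Our only experiment is the following one from Ref.~\cite{FW}, and each call counts as one measurement.

\begin{alg}{${\bf RunCB}(\G,m)$}
\item Prepare the noisy version of the stabilizer state of $\G$.
\item Apply $m+1$ independent, uniformly random, noisy Pauli gates.
\item Make a noisy measurement of the syndrome of $\G$.
\item Return the syndrome $z$ obtained by adding the syndromes of the applied gates to the outcome.
\end{alg}

Proposition~5 of Ref.~\cite{FW} states that under GTM noise there are numbers $A_{\G,g}$, independent of $m$, such that $\Pr(z)=d^{-1}\sum_{g\in\G}(-1)^{\langle g,z\rangle}A_{\G,g}f_g^m$.
Equivalently,
\begin{align}\label{eq:signal}
\E\,(-1)^{\langle g,z\rangle}=A_{\G,g}\,f_g^m\qquad\text{for all } g\in\G \text{ and } m\ge0.
\end{align}
Taking $m=0$ shows that $A_{\G,g}\le1$.
If $\Lambda$ is a Pauli channel and the preparations and measurements are perfect, then $A_{\G,g}=f_g$.

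\begin{definition}[Stable]
The noise is \emph{$\frac12$-stable} if $A_{\G,g}\ge\frac12$ for every stabilizer group $\G$ and every $g\in\G$.
\end{definition}

The coefficients are otherwise unknown and arbitrary.
The procedure of Ref.~\cite{FW} uses this condition only on a fixed family of $d+1$ groups, whereas we draw from all groups.
We explain after Theorem~\ref{thm:upper} why that fixed family is enough for us too when $d$ is large.
We do not need the further assumption of Ref.~\cite{FW} that all $f_g\ge\frac12$.
Sections~\ref{sec:procedure}--\ref{sec:reconstruct} assume $\frac12$-stable GTM noise throughout.

\section{Estimation procedure and sample complexity}\label{sec:procedure}

Ref.~\cite{FW} chooses a sequence length for each eigenvalue, which is the source of the dependence on the gap.
For the guarantee~\eqref{eq:goal}, one nonzero length is enough.

\begin{definition}[Matched length]
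An integer $m\ge1$ is \emph{matched} if $m\eta\ge\frac1{100}$ and, in addition, either $m=1$ or $m\eta\le\frac14$.
\end{definition}

If we know that $\eta_0/2\le\eta\le\eta_0$, then $m=\max\{1,\lfloor1/(4\eta_0)\rfloor\}$ is matched.
Otherwise we search by doubling.

\begin{alg}{${\bf FindLength}(\delta)$. For $j=1,2,\dots$, do the following.}
\item Set $m=2^{j-1}$ and $t_j=\lceil2^{15}\log(4j^2/\delta)\rceil$.
\item Repeat $t_j$ times: draw a stabilizer group $\G$ and then $g\in\G\setminus\{0\}$ uniformly, set $z={\bf RunCB}(\G,0)$ and $z'={\bf RunCB}(\G,m)$, and record $(-1)^{\langle g,z\rangle}-(-1)^{\langle g,z'\rangle}$.
\item If the average of these $t_j$ records is at least $\frac1{32}$, return $m$.
\end{alg}

\begin{proposition}\label{prop:length}
Let $0<\delta\le\frac13$ and $\kappa=\log_2(2/\eta)$.
With probability at least $1-\delta$, ${\bf FindLength}(\delta)$ returns a matched length after $O(\kappa\log\frac\kappa\delta)$ measurements and $O(\eta^{-1}\log\frac\kappa\delta)$ gates.
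\end{proposition}

\begin{proof}
Each record has mean $\mu_m=\E[A_{\G,g}(1-f_g^m)]$, and $g$ is uniform on $\Pn\setminus\{0\}$.
By Hoeffding's inequality, the $j$th average is within $\frac1{64}$ of its mean except with probability $\delta/(2j^2)$.
These probabilities sum to less than $\delta$, so suppose that all averages are this accurate.

Since $0\le1-f_g^m\le mr_g$, Eq.~\eqref{eq:r} gives $\mu_m\le\frac43m\eta$.
A returned length has $\mu_m\ge\frac1{64}$, and hence $m\eta\ge\frac3{256}>\frac1{100}$.

Let $m_*$ be the least power of two with $m_*\eta>\frac18$.
If $m_*=1$, then $\mu_1\ge\eta/2>\frac3{64}$.
Otherwise $m_*\eta\le\frac14$, so $m_*r_g\le\frac12$ and $1-f_g^{m_*}\ge1-\mathrm e^{-m_*r_g}\ge\frac34m_*r_g$.
This gives $\mu_{m_*}\ge\frac38m_*\eta>\frac3{64}$.
In both cases the search stops at some $m\le m_*$, which is therefore matched.
As $m_*\le1/\eta$, there are at most $\kappa$ iterations, and summing their costs completes the proof.
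\end{proof}

Now fix a matched length $m$ and define
\begin{align}\label{eq:q}
\bm q=\bm1_I+m(\bm p-\bm1_I),\qquad \bm\lambda=\W\bm q,\qquad\text{so that}\quad\lambda_g=1-mr_g.
\end{align}
Because $m\eta\le1$, the vector $\bm q$ is a probability distribution.
Because $1/m\le100\eta$, an estimate of $\bm q$ to additive precision gives an estimate of $\bm p$ to relative precision.
We estimate the eigenvalues of $\bm q$ on a group $\G$ with a clipped version of the ratio estimator of Refs.~\cite{HHFFW,FW}.

\begin{alg}{${\bf Ratio}(\G,m,t)$}
\item Call ${\bf RunCB}(\G,0)$ and ${\bf RunCB}(\G,m)$, $t$ times each.
For $g\in\G$, let $V_0(g)$ and $V_m(g)$ be the two sample averages of $(-1)^{\langle g,z\rangle}$.
\item Let $y_g$ be the point closest to $V_m(g)/\max\{V_0(g),\frac12\}$ in the interval $[-1,1]$ if $m=1$, and in the interval $[\frac12,1]$ if $m>1$.
\item Return the function $g\mapsto\hat\lambda_g=1-m(1-y_g^{1/m})$.
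\end{alg}

\begin{lemma}\label{lem:ratio}
For every $\G$ and $g\in\G$, we have $|\hat\lambda_g|\le1$ and $\E(\hat\lambda_g-\lambda_g)^2\le64/t$.
\end{lemma}

\begin{proof}
Put $A=A_{\G,g}$ and $V=\max\{V_0(g),\frac12\}$.
Stability gives $|V-A|\le|V_0(g)-A|$, so
\begin{align*}
\Bigl|\frac{V_m(g)}V-f_g^m\Bigr|=\frac{|V_m(g)-Af_g^m+f_g^m(A-V)|}{V}\le2|V_m(g)-Af_g^m|+2|V_0(g)-A|.
\end{align*}
By Eq.~\eqref{eq:signal}, the right-hand side has root mean square at most $4/\sqrt t$.
If $m>1$, then $f_g>0$ and $f_g^m\ge1-2m\eta\ge\frac12$.
Thus $f_g^m$ always lies in the interval of step~2, and clipping cannot increase the error.
On that interval, $y\mapsto1-m(1-y^{1/m})$ is 2-Lipschitz, takes values in $[-1,1]$, and sends $f_g^m$ to $\lambda_g$.
\end{proof}

\section{Data fitting and error analysis}\label{sec:analysis}

Suppose that we hold an approximation $\bm q'\in\mc D$ of $\bm q$.
One random stabilizer group gives a rough estimate of the residual $\bm x=\bm q-\bm q'$.

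\begin{alg}{${\bf Sketch}(\bm q',m,t)$}
\item Draw $\G$ uniformly and set $\hat\lambda={\bf Ratio}(\G,m,t)$.
\item Return the vector $\bm Y$ with entries
$\displaystyle Y_a=\frac{d+1}{d^2}\sum_{g\in\G\setminus\{0\}}(-1)^{\langle a,g\rangle}\bigl(\hat\lambda_g-(\W\bm q')_g\bigr)$.
\end{alg}

\begin{proposition}\label{prop:sketch}
Fix $\bm q'\in\mc D$ and put $\nu=8/\sqrt t$.
Let $\bar{\bm Y}$ be the average of $B$ independent outputs of ${\bf Sketch}(\bm q',m,t)$.
There is a nonnegative vector $\bm\beta$ with $\|\bm\beta\|_2\le3\nu$ such that, for all $a\in\Pn$,
\begin{align*}
\E|\bar Y_a-x_a|\le\frac{\sqrt2\,\|\bm x\|_2+5\nu}{\sqrt{dB}}+\beta_a.
\end{align*}
\end{proposition}

\begin{proof}
Split $\bm Y=\bm S+\bm X$, where $\bm S$ is the output that we would get if $\hat\lambda_g=\lambda_g$ for all $g$.
Bars denote averages over the $B$ calls.

We first treat $\bm S$.
The entries of $\bm x$ sum to zero, so the term $g=0$ can be restored in the sum, which gives
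\begin{align}\label{eq:S}
S_a=\frac{d+1}d\sum_{c\in\G}x_{a+c}.
\end{align}
By Lemma~\ref{lem:pairs}, $\E S_a=\frac{d+1}d\bigl(x_a-\frac{x_a}{d+1}\bigr)=x_a$.
Set $v_c=x_{a+c}$ for $c\ne0$ and $v_0=0$.
Then $\sum_cv_c=-x_a$ and $\|\bm v\|_2^2+x_a^2=\|\bm x\|_2^2$.
Using Lemma~\ref{lem:pairs} and $\|\W\|=d$,
\begin{align*}
\E\Bigl(\sum_{c\in\G}v_c\Bigr)^2=\frac{d\|\bm v\|_2^2+x_a^2+\bm v^T\W\bm v}{(d+1)(d+2)}\le\frac{2d\|\bm x\|_2^2}{(d+1)(d+2)}.
\end{align*}
Hence $\operatorname{Var}S_a\le2\|\bm x\|_2^2/d$, and $\E|\bar S_a-x_a|\le\sqrt2\,\|\bm x\|_2/\sqrt{dB}$.

The vector $\bm X$ is constant on the cosets of $\G$, and its entries sum to zero.
Orthogonality of the columns of $\W$ and Lemma~\ref{lem:ratio} give
\begin{align*}
\E\|\bm X\|_2^2=\frac{(d+1)^2}{d^2}\,\E\sum_{g\in\G\setminus\{0\}}(\hat\lambda_g-\lambda_g)^2\le(d+1)\nu^2.
\end{align*}
Lemma~\ref{lem:mixing} now bounds the bias: $\|\E\bm X\|_2\le\nu$.

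To bound the fluctuations, let $T=\nu\sqrt{B/d}$ and write $X_a=X_a'+X_a''$ with $X_a'=X_a\cdot1[|X_a|\le T]$.
Define
\begin{align*}
U_a=(X'_a)^2/T+|X''_a|=\min\{X_a^2/T,\,|X_a|\}.
\end{align*}
We use the variance for $X_a'$, the triangle inequality for $X_a''$, and then $\sqrt{y/B}\le T/B+y/(4T)$.
This gives
\begin{align*}
\E|\bar X_a-\E X_a|\le\sqrt{\E(X_a')^2/B}+2\,\E|X_a''|\le\frac\nu{\sqrt{dB}}+2\,\E U_a.
\end{align*}
The vector $\bm U$ is also constant on cosets, and $\|\bm U\|_2\le\|\bm X\|_2$.
By Lemma~\ref{lem:mixing}, $\E\bm U=c\bm1+\bm v'$ with $\|\bm v'\|_2\le\nu$, where
\begin{align*}
c\le\frac{\E\|\bm X\|_2^2}{d^2T}\le\frac{2\nu^2}{dT}=\frac{2\nu}{\sqrt{dB}}.
\end{align*}
The claim follows with $\beta_a=|\E X_a|+2|v'_a|$.
\end{proof}

Projection onto the simplex suppresses errors that are small in every coordinate.
We use the following version of this standard fact, where $y_+=\max\{y,0\}$.

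\begin{lemma}\label{lem:project}
For any $\bm q\in\mc D$, any real vector $\bm\xi$ and any $\tau\ge0$,
\begin{align*}
\bigl\|[\bm q+\bm\xi]_{\mc D}-\bm q\bigr\|_2^2\le4\tau+\sum_a(|\xi_a|-\tau)_+^2.
\end{align*}
\end{lemma}

\begin{proof}
Let $\bm v=[\bm q+\bm\xi]_{\mc D}-\bm q$, so that $\|\bm v\|_1\le2$.
The optimality condition for projection onto a convex set gives $\|\bm v\|_2^2\le\bm\xi\cdot\bm v$.
Moreover,
\begin{align*}
\bm\xi\cdot\bm v\le\tau\|\bm v\|_1+\sum_a(|\xi_a|-\tau)_+|v_a|\le2\tau+\tfrac12\sum_a(|\xi_a|-\tau)_+^2+\tfrac12\|\bm v\|_2^2.&\qedhere
\end{align*}
\end{proof}

The next subroutine halves our bound on the mean squared error.
We have not optimized its constants.
The freedom in step~4 is only needed to make the computation efficient.

\begin{alg}{${\bf Refine}(\bm q',m,k)$}
\item Set $\bar k=\min\{k,d^2\}$, $t=2^{19}k$, $B=\lceil2^{20}\bar k/d\rceil$ and $\Gamma=2^{-9}\sqrt{dB/\bar k}$, so that $\Gamma\ge2$.
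Let $\ell$ be the least integer with $\ell\ge4$ and $\Gamma^{\ell-2}\ge d^2/\bar k$.
\item Form $2\ell-1$ independent averages, each of $B$ calls to ${\bf Sketch}(\bm q',m,t)$.
\item Let $\bm M$ be the coordinatewise median of these averages.
\item Choose any $\tilde{\bm M}$ with $\|\tilde{\bm M}-\bm M\|_\infty\le1/(16k)$, and return $[\bm q'+\tilde{\bm M}]_{\mc D}$.
\end{alg}

\begin{proposition}\label{prop:refine}
Let $k\ge1$ be an integer.
Let $\bm q'\in\mc D$ be independent of the groups and data drawn in the call, with $\E\|\bm q'-\bm q\|_2^2\le2/k$.
Then the output $\bm q''$ of ${\bf Refine}(\bm q',m,k)$ satisfies $\E\|\bm q''-\bm q\|_2^2\le1/k$.
The call makes $O(k\Phi(k))$ measurements.
\end{proposition}

\begin{proof}
Condition on $\bm q'$.
In the notation of Proposition~\ref{prop:sketch} we have $\nu^2=2^{-13}/k$.
Put
\begin{align*}
w=\sqrt2\,\|\bm x\|_2+5\nu,\qquad\theta=w/\sqrt{dB},\qquad\bm\xi=\bm M-\bm x.
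\end{align*}
If $|\xi_a|>s$, then at least $\ell$ of the $2\ell-1$ averages differ from $x_a$ by more than $s$.
Markov's inequality and $\binom{2\ell-1}\ell\le4^\ell$ bound the probability of this by $(4(\theta+\beta_a)/s)^\ell$.
Therefore
\begin{align*}
\Pr(|\xi_a|>s)\le\min\{1,(8\theta/s)^\ell\}+\min\{1,(8\beta_a/s)^\ell\}.
\end{align*}
For $b\ge0$ and $\ell\ge4$ we have
\begin{align}\label{eq:integrals}
\int_0^\infty2s\min\{1,(b/s)^\ell\}\,\mathrm ds\le2b^2,\qquad
\int_{\Gamma b}^\infty2s\,(b/s)^\ell\,\mathrm ds\le b^2\Gamma^{2-\ell}.
\end{align}
Since $\E(|\xi_a|-\tau)_+^2\le\int_\tau^\infty2s\Pr(|\xi_a|>s)\,\mathrm ds$, it follows that
\begin{align*}
\sum_a\E(|\xi_a|-\tau)_+^2\le J+128\|\bm\beta\|_2^2\le J+\frac9{64k},\qquad
J=d^2\!\int_\tau^\infty\!2s\min\{1,(8\theta/s)^\ell\}\,\mathrm ds.
\end{align*}
If $k\le d^2$, take $\tau=8\Gamma\theta=w/(64\sqrt k)$.
Then Eq.~\eqref{eq:integrals} and the choice of $\ell$ give $J\le64k\theta^2\le2^{-14}w^2$.
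If $k>d^2$, take $\tau=0$.
Then $B=2^{20}d$ and $J\le128d^2\theta^2=2^{-13}w^2$.

Now apply Lemma~\ref{lem:project} to the error $\tilde{\bm M}-\bm x$ with threshold $\tau+1/(16k)$.
In both cases,
\begin{align*}
\E\bigl[\|\bm q''-\bm q\|_2^2\bigm|\bm q'\bigr]\le\frac1{4k}+\frac w{16\sqrt k}+2^{-13}w^2+\frac9{64k}.
\end{align*}
Averaging over $\bm q'$, we have $\E w^2\le4\,\E\|\bm x\|_2^2+50\nu^2\le9/k$.
The right-hand side thus has mean at most $(\frac14+\frac3{16}+9\cdot2^{-13}+\frac9{64})/k<1/k$.

The number of measurements is $2t(2\ell-1)B$, so it remains to show that $\ell B=O(\Phi(k))$.
Note that $\ell\le4+\log(d^2/\bar k)/\log\Gamma$.
If $k\ge d$, then $B\le2^{21}\bar k/d$ and $\Gamma\ge2$, which suffices.
If $k\le d$, then $B\le2^{20}$.
Combining $\Gamma\ge2$ with $\Gamma^2\ge2^{-18}d/k$ gives $\Gamma^{22}\ge\mathrm ed/k$, and so $\ell\le4+44\Phi(k)$.
\end{proof}

\section{Reconstructing all error rates}\label{sec:reconstruct}

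We obtain the full procedure by iterating {\bf Refine} and boosting the success probability in the standard way.

\begin{alg}{${\bf Estimate}(m,\epsilon,\delta)$}
\item Let $K$ be the least power of two with $K\ge10^6/\epsilon^2$, and set $R=\sqrt{10/K}$.
\item Make $O(\log\frac1\delta)$ independent runs of the following: start from $\bm q'=\bm1_I$, and for $k=1,2,4,\dots,K$ replace $\bm q'$ by ${\bf Refine}(\bm q',m,k)$.
\item Let $\hat{\bm q}$ be an output that is within 2-norm distance $2R$ of more than half of the outputs, or $\bm1_I$ if there is none.
\item Return $\hat{\bm p}=\bm1_I+(\hat{\bm q}-\bm1_I)/m$.
\end{alg}

We store a vector as a list of exceptional entries together with one common value for all other entries, and we call this a \emph{compact} description.
To compute such descriptions we use the Goldreich--Levin algorithm~\cite{GL}, in the following form due to Kushilevitz and Mansour~\cite{KM}.
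Given query access to $\psi:\mathbb Z_2^n\to[-1,1]$, it runs in time $\mathrm{poly}(n,1/\zeta,\log\frac1{\delta'})$ and outputs a vector with $\mathrm{poly}(1/\zeta)$ nonzero entries.
With probability at least $1-\delta'$, this vector is within $\zeta$, in the $\infty$-norm, of the vector of Fourier coefficients $\E_g[(-1)^{z\cdot g}\psi(g)]$.

\begin{theorem}\label{thm:upper}
Let $n\ge1$, $0<\epsilon<1$ and $0<\delta\le\frac13$, and assume $\frac12$-stable GTM noise with $\eta=1-p_0>0$.
Given a matched length $m$, ${\bf Estimate}(m,\epsilon,\delta)$ returns a probability distribution $\hat{\bm p}$ that satisfies
\begin{align*}
\|\hat{\bm p}-\bm p\|_2\le\epsilon\,(1-p_0)
\end{align*}
with probability at least $1-\delta$.
It makes $O\bigl(N^\star(d,\epsilon)\log\frac1\delta\bigr)$ measurements, each on a sequence of $O(1/\eta)$ gates.
A compact description of $\hat{\bm p}$ is computed from the outputs of {\bf RunCB} in $\mathrm{poly}(n,1/\epsilon,\log\frac1\delta)$ arithmetic operations.

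If nothing is known about $\eta$, the same holds with probability at least $1-\delta$ after an additional $O(\kappa\log\frac\kappa\delta)$ measurements, where $\kappa=\log_2(2/\eta)$.
\end{theorem}

\begin{proof}
Initially $\|\bm1_I-\bm q\|_2^2\le2$.
By induction using Proposition~\ref{prop:refine}, each run ends with $\E\|\bm q'-\bm q\|_2^2\le1/K$.
It therefore ends within $R$ of $\bm q$ with probability at least $0.9$.
The efficient implementation below lowers this to no less than $0.8$.
By Hoeffding's inequality, more than half of the runs end within $R$ of $\bm q$, except with probability $\delta$.
In that event each of these runs qualifies in step~3, and every qualifying output is within $2R$ of one of them.
Hence
\begin{align*}
\|\hat{\bm p}-\bm p\|_2=\|\hat{\bm q}-\bm q\|_2/m\le300R\eta\le\epsilon\eta.
\end{align*}
Since $\Phi$ is nondecreasing, one run makes $\sum_kO(k\Phi(k))=O(K\Phi(K))=O(N^\star)$ measurements.
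The last sentence of the theorem follows from Proposition~\ref{prop:length}, with $\delta/2$ allotted to each part.

We turn to the running time.
A uniformly random stabilizer group can be sampled in time $\mathrm{poly}(n)$, one generator at a time.
If $d<2^{20}K$, then every vector has $\mathrm{poly}(1/\epsilon)$ entries, and we compute everything directly with $\tilde{\bm M}=\bm M$.

Suppose instead that $d\ge2^{20}K$, so that $B=1$ and $\ell=O(n)$ in every call.
Assume inductively that $\bm q'$ has a compact description of polynomial size.
The values of a sketch $\bm Y$ on the cosets of $\G$ are the Fourier coefficients of the function on $\G\cong\mathbb Z_2^n$ given by
\begin{align*}
\psi(0)=0,\qquad\psi(g)=\tfrac{d+1}d\bigl(\hat\lambda_g-(\W\bm q')_g\bigr)\quad(g\ne0).
\end{align*}
We have $|\psi|\le3$.
Each value of $\psi$ is computable in polynomial time from the stored data, because the constant part of $\bm q'$ does not contribute when $g\ne0$.
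The Kushilevitz--Mansour algorithm thus gives a vector $\tilde{\bm Y}$, supported on $\mathrm{poly}(k)$ cosets, with $\|\tilde{\bm Y}-\bm Y\|_\infty\le1/(16k)$.
We make its total failure probability in a run at most $0.01$.
The coordinatewise median $\tilde{\bm M}$ of the $2\ell-1$ vectors $\tilde{\bm Y}$ is then a valid choice in step~4 of {\bf Refine}.

If $\tilde M_a\ne0$, then $a$ lies in the listed cosets of at least two sketches, with groups $\G$ and $\G'$ say.
The intersection of a coset of $\G$ with a coset of $\G'$ is either empty or a coset of $\G\cap\G'$, and it can be found by linear algebra.
By Lemma~\ref{lem:pairs},
\begin{align*}
\E|\G\cap\G'|=1+\frac{d^2-1}{(d+1)^2}<2.
\end{align*}
We abandon a run if the average of $|\G\cap\G'|$, over all pairs of sketches that share a call to {\bf Refine}, exceeds $100$.
This has probability at most $0.02$.
Otherwise we can list the support of $\tilde{\bm M}$ and evaluate $\tilde{\bm M}$ there in polynomial time.

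Finally, $[\bm v]_{\mc D}$ has entries $(v_a-s)_+$ for a scalar $s$ that is found by sorting, so projection preserves compact descriptions.
Each call adds polynomially many entries to the list, regardless of its current length, which closes the induction.
Distances between compact vectors are also easy to compute.
With probability at least $0.97$, this implementation agrees with one that never abandons a run and replaces any failed Fourier computation by the exact answer.
Proposition~\ref{prop:refine} applies to the latter, so a run succeeds with probability at least $0.87$.
\end{proof}

When $d\ge2^{20}K$, we may instead draw $\G$ uniformly from a fixed family of $d+1$ stabilizer groups that covers $\Pn$, such as the mutually unbiased bases used in Ref.~\cite{FW}.
Stability is then needed only on that family.
To see this, note that the first formula of Lemma~\ref{lem:pairs} still holds, and that the second was used only to bound $\E|\bar S_a-x_a|$.
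Here $B=1$, and Eq.~\eqref{eq:S} gives $\E|S_a-x_a|\le\|\bm x\|_1/d\le2/d$ directly.
The proof of Proposition~\ref{prop:refine} then applies with $w=2/\sqrt d+5\nu\le3/\sqrt k$.

\section{Lower bounds}\label{sec:lower}

We now give the learner perfect control of the $n$ qubits.

\begin{definition}[Ancilla-free protocol]
A protocol proceeds in rounds.
In each round it chooses an $n$-qubit state $\rho$, an integer $m\ge0$, $n$-qubit channels $\mc N_1,\dots,\mc N_m$, and a POVM with finitely many outcomes.
It then measures $\mc N_m\mc E_{\bm p}\cdots\mc N_1\mc E_{\bm p}(\rho)$.
All choices may depend on earlier outcomes and on private randomness.
We write $N$ and $Q$ for worst-case bounds on the number of rounds and on the total number of uses of $\mc E_{\bm p}$.
\end{definition}

Fix $0<\eta_0\le\frac14$.
Our hard instances have the form
\begin{align}\label{eq:hard}
\bm p=(1-\eta_0)\bm1_I+\eta_0\bm q,\qquad\bm q\in\mc D,\quad q_0\le\tfrac12.
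\end{align}
They satisfy $\eta_0/2\le1-p_0\le\eta_0$ and $f_g\ge\frac12$.
With perfect preparations and measurements, they therefore meet the weakness and stability conditions of Ref.~\cite{FW} and the hypotheses of Theorem~\ref{thm:upper}.

We write $D$ for relative entropy and $H$ for entropy, classical or quantum, and $\kl(x\|y)$ for binary relative entropy.
We use joint convexity, data processing, the chain rule, the Araki--Lieb inequality, and the convexity of $X\mapsto\tr\Psi(X)$ on Hermitian matrices for convex $\Psi$; see, e.g., Refs.~\cite{Wat,Car}.
Define
\begin{align*}
\chi(\bm q)=\max_\rho D\bigl(\mc E_{\bm q}(\rho)\,\big\|\,I/d\bigr)\le\log d,
\end{align*}
which is the Holevo capacity of $\mc E_{\bm q}$.
The first step is to expand each use of the channel as a mixture, as is often done in noisy metrology~\cite{JWDFY}.

\begin{lemma}\label{lem:round}
Let $\mc T_{\bm q}$ be the distribution of a protocol's transcript, including its private randomness, on the channel~\eqref{eq:hard}.
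Then $D(\mc T_{\bm q}\|\mc T_{\bm u})\le\min\{N,\eta_0Q\}\,\chi(\bm q)$.
\end{lemma}

\begin{proof}
Fix the history before a round with $m$ uses.
Each use acts as $\mc E_{\bm q}$ with probability $\eta_0$ and as the identity otherwise.
The final states for $\bm q$ and for $\bm u$ are thus mixtures, with the same weights, indexed by the set of uses of the first kind.
If this set is empty, the two states agree.
Otherwise, everything after its last element is a channel $\mc M$ that does not depend on $\bm q$.
The two states are then $\mc M(\mc E_{\bm q}(\sigma))$ and $\mc M(I/d)$ for some state $\sigma$, so their relative entropy is at most $\chi(\bm q)$.
The set is nonempty with probability at most $\min\{1,m\eta_0\}$.
By joint convexity and data processing, the round contributes at most $\min\{1,m\eta_0\}\chi(\bm q)$, and the chain rule sums these contributions.
\end{proof}

We next choose $\bm q$ at random.
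Let $k$ be a power of two with $2\le k\le d^2/2$, and partition $\Pn$ into $k$ blocks of size $L=d^2/k$.
Let $\omega=(a_1,\dots,a_k)$ consist of one uniformly random element from each block, chosen independently.
Let $\bm q^\omega$ be the uniform distribution on these $k$ errors.

\begin{proposition}\label{prop:capacity}
We have $\E\,\chi(\bm q^\omega)\le160\,d/k$.
If $L=2$ and $0\le\gamma\le1$, then also
\begin{align*}
\E\,\chi\bigl((1-\gamma)\bm u+\gamma\bm q^\omega\bigr)\le320\,\gamma^2/d.
\end{align*}
\end{proposition}

\begin{proof}
We first replace relative entropy by a comparable functional that obeys an approximate triangle inequality.
For a state $\sigma$,
\begin{align*}
D(\sigma\|I/d)=\tfrac1d\tr h(d\sigma-I),\qquad h(y)=(1+y)\log(1+y)-y.
\end{align*}
Let $\Psi(y)=|y|\log(1+|y|)$.
This function is even and convex, with $\Psi(y)\le y^2$ and $\Psi(2y)\le4\Psi(y)$.
For $y\ge0$, the formula $h(y)=\int_0^y\log(1+s)\,\mathrm ds$ and concavity give $\Psi/2\le h\le\Psi$.
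For $-1\le y\le0$, both $h(y)$ and $\Psi(y)$ lie between $y^2/2$ and $y^2$.
It follows that $F(X)=\frac1d\tr\Psi(dX)$ is even and convex on Hermitian matrices, and that
\begin{gather}
F(2X)\le4F(X),\qquad F(X+Y)\le2F(X)+2F(Y),\qquad F(X)\le d\tr X^2,\label{eq:F1}\\
\tfrac12F(\sigma-I/d)\le D(\sigma\|I/d)\le2F(\sigma-I/d).\label{eq:F2}
\end{gather}
Write $\mc Q=\mc E_{\bm q^\omega}$.
We claim that
\begin{align}\label{eq:claim}
\E\max_\rho F\bigl(\mc Q(\rho)-I/d\bigr)\le80\,d/k.
\end{align}

Take a $\frac14$-net of the unit sphere of $\mathbb C^d$ with at most $9^{2d}$ points, and let $\mathsf N$ be the corresponding set of projectors.
Every pure state is within trace norm $\frac12$ of an element of $\mathsf N$.
By the spectral theorem, any Hermitian $X$ is therefore a real combination of elements of $\mathsf N$, with coefficients of total absolute value at most $\|X\|_1$, plus a remainder of trace norm at most $\|X\|_1/2$.
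Iterating on the remainder, every state can be written as $\rho=\sum_{\phi\in\mathsf N}c_\phi\phi$ with $\sum_\phi|c_\phi|\le2$, and taking the trace gives $\sum_\phi c_\phi=1$.
Hence $\mc Q(\rho)-I/d$ is a convex combination of $0$ and the matrices $\pm2(\mc Q(\phi)-I/d)$.
By Eq.~\eqref{eq:F1},
\begin{align}\label{eq:net}
\max_\rho F\bigl(\mc Q(\rho)-I/d\bigr)\le4F\bigl(\mc Q(\phi^*)-I/d\bigr),
\end{align}
where $\phi^*=\phi^*(\omega)$ is a maximizer over $\mathsf N$, with ties broken in a fixed way.

Let $\bm\mu_i$ be the conditional distribution of $a_i$ given $\phi^*,a_1,\dots,a_{i-1}$.
Put $\bm\mu=\frac1k\sum_i\bm\mu_i$ and $\sigma=\mc E_{\bm\mu}(\phi^*)$.
Then
\begin{align*}
\mc Q(\phi^*)-\sigma=\frac1k\sum_{i=1}^k\bigl(P_{a_i}\phi^*P_{a_i}-\mc E_{\bm\mu_i}(\phi^*)\bigr).
\end{align*}
The summands are martingale differences, and each has mean squared Frobenius norm at most $1$.
So $\E\tr(\mc Q(\phi^*)-\sigma)^2\le1/k$, and $\E F(\mc Q(\phi^*)-\sigma)\le d/k$ by Eq.~\eqref{eq:F1}.

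Next, apply data processing to the map $a\mapsto P_a\phi^*P_a$, which sends $\bm\mu$ to $\sigma$ and $\bm u$ to $I/d$.
The $\bm\mu_i$ are supported on disjoint blocks, so
\begin{align*}
D(\sigma\|I/d)\le D(\bm\mu\|\bm u)=\frac1k\sum_{i=1}^k\bigl(\log L-H(\bm\mu_i)\bigr).
\end{align*}
By the chain rule for entropy, the mean of the right-hand side is
\begin{align*}
\frac{H(\omega)-H(\omega\mid\phi^*)}k\le\frac{\log|\mathsf N|}k\le\frac{2d\log9}k.
\end{align*}
Eqs.~\eqref{eq:F1} and~\eqref{eq:F2} now give $\E F(\mc Q(\phi^*)-I/d)\le(2+8\log9)\,d/k\le20\,d/k$.
Together with Eq.~\eqref{eq:net}, this proves Eq.~\eqref{eq:claim}.
The first statement follows from Eq.~\eqref{eq:F2}.

If $L=2$, then $\bm q^\omega\le2\bm u$ entrywise, so every eigenvalue $y$ of $d\mc Q(\rho)-I$ lies in $[-1,1]$.
Mixing with $\bm u$ replaces $y$ by $\gamma y$, and $h(\gamma y)\le\gamma^2y^2\le2\gamma^2\Psi(y)$.
The second statement follows from Eq.~\eqref{eq:claim} with $k=d^2/2$.
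\end{proof}

The last ingredient is Fano's method, in a form that remains useful when $k$ and $L$ are small.

\begin{lemma}\label{lem:fano}
Let $L\ge2$ be a power of two, and let $\omega$ be a uniformly random string of length $k$ with $L$ choices in each position.
Let $\bm q(\omega)\in\mc D$ have $q_0(\omega)\le\frac12$.
Suppose that, in some norm, $\|\bm q(\omega)-\bm q(\omega')\|\le2\epsilon$ only if $\omega$ and $\omega'$ differ in fewer than $k/4$ positions.
If a protocol achieves $\|\hat{\bm p}-\bm p\|\le\epsilon(1-p_0)$ with probability at least $\frac23$ on each of the corresponding channels~\eqref{eq:hard}, then
\begin{align*}
\min\{N,\eta_0Q\}\cdot\E\,\chi(\bm q(\omega))\ge\frac{k\log L}{135}.
\end{align*}
\end{lemma}

\begin{proof}
Consider the event $\|\hat{\bm p}-\bm p(\omega)\|\le\epsilon\eta_0$.
It has probability at least $\frac23$ when the transcript is drawn from $\mc T_{\bm q(\omega)}$.
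Now draw the transcript from $\mc T_{\bm u}$, independently of $\omega$.
For a fixed $\hat{\bm p}$, any two strings for which the event holds differ in fewer than $k/4$ positions.
The event therefore has probability at most $\alpha=\Pr(\mathrm{Bin}(k,1/L)>3k/4)$.

Clearly $\alpha\le\frac12$.
The Chernoff bound also gives $\alpha\le\exp(-k\kl(\frac34\|\frac1L))\le L^{-k/6}$.
Here we used $\kl(\frac34\|\frac12)>\frac16\log2$ and, for $L\ge4$, $\kl(\frac34\|\frac1L)\ge\frac34\log L-\log2\ge\frac14\log L$.
By data processing, $\bar D=\E\,D(\mc T_{\bm q(\omega)}\|\mc T_{\bm u})$ is at least $\kl(\frac23\|\alpha)$.
Hence $\bar D\ge\kl(\frac23\|\frac12)>\frac1{20}$, and also $\bar D\ge\frac19k\log L-\log2$.
Since $\log2<14\bar D$, we get $15\bar D\ge\frac19k\log L$.
Lemma~\ref{lem:round} completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds for all $n\ge1$, $0<\epsilon\le\frac16$ and $0<\eta_0\le\frac14$.
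Suppose that an ancilla-free protocol achieves $\|\hat{\bm p}-\bm p\|_2\le\epsilon(1-p_0)$ with probability at least $\frac23$ for every Pauli channel with $\eta_0/2\le1-p_0\le\eta_0$.
Then
\begin{align*}
N\ge c\,N^\star(d,\epsilon)\qquad\text{and}\qquad Q\ge c\,N^\star(d,\epsilon)/\eta_0.
\end{align*}
\end{theorem}

\begin{proof}
Let $k_0\ge2$ be the largest power of two with $k_0\le1/(16\epsilon^2)$, and put $Z=\min\{N,\eta_0Q\}$.
Since $k_0>1/(32\epsilon^2)$, it suffices to prove that $Z=\Omega(k_0\Phi(k_0))$.

We use families $\bm q(\omega)=(1-\gamma)\bm u+\gamma\bm q^\omega$, all of which have $q_0(\omega)\le\frac12$.
If $\omega$ and $\omega'$ differ in $j$ positions, then $\|\bm q(\omega)-\bm q(\omega')\|_2=\gamma\sqrt{2j}/k$.
Whenever $16k\epsilon^2\le\gamma^2$, a distance of at most $2\epsilon$ forces $j\le k/8$, so Lemma~\ref{lem:fano} applies.
There are four cases.
In the first three we take $k=k_0$ and $\gamma=1$.

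\emph{Case 1: $k_0<\sqrt d$.}
Here $L\ge d$ and $\chi\le\log d$, so $Z\ge k/135$.
This is enough because $\Phi(k)\le2$.

\emph{Case 2: $\sqrt d\le k_0<d$.}
We build $\bm q^\omega$ on the first $\log_2k$ qubits only and leave the other qubits idle.
This subsystem has dimension $k$, so $L=k$.
By Proposition~\ref{prop:capacity}, the capacity $\chi'$ of the channel on the subsystem has mean at most $160$.
The idle qubits have entropy at most $\log(d/k)$.
By the Araki--Lieb inequality, every output of the full channel has entropy at least $\log k-\chi'-\log(d/k)$.
Thus $\chi\le\chi'+2\log(d/k)$ and $\E\chi\le160\log(\mathrm ed/k)$.
Since $\log k\ge\frac12\log d$,
\begin{align*}
Z=\Omega\Bigl(\frac{k\log k}{\log(\mathrm ed/k)}\Bigr)=\Omega(k\Phi(k)).
\end{align*}

\emph{Case 3: $d\le k_0\le d^2/2$.}
We use all $n$ qubits, so $L=d^2/k\ge2$ and $\E\chi\le160\,d/k$.
Then
\begin{align*}
Z=\Omega\Bigl(\frac{k^2}d\log\frac{d^2}k\Bigr)=\Omega(k\Phi(k)).
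\end{align*}

\emph{Case 4: $k_0\ge d^2$.}
Take $k=d^2/2$, $L=2$ and $\gamma^2=16k\epsilon^2\le1$.
Proposition~\ref{prop:capacity} gives $\E\chi\le320\gamma^2/d$, and so $Z=\Omega(kd/\gamma^2)=\Omega(d/\epsilon^2)=\Omega(k_0\Phi(k_0))$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that, when $\eta$ is known within a factor of two, the optimal costs at constant success probability are $\Theta(N^\star)$ measurements and $\Theta(N^\star/\eta)$ channel uses.
One procedure attains both.
The same arguments apply to the diamond norm, which for Pauli channels satisfies $\|\mc E_{\hat{\bm p}}-\mc E_{\bm p}\|_\diamond=\|\hat{\bm p}-\bm p\|_1$.

\begin{corollary}\label{cor:diamond}
For the channels and parameters of Theorem~\ref{thm:lower}, the optimal number of measurements needed to achieve $\|\mc E_{\hat{\bm p}}-\mc E_{\bm p}\|_\diamond\le\epsilon(1-p_0)$ with probability $\frac23$ is $\Theta(d^3/\epsilon^2)$.
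The upper bound holds under $\frac12$-stable GTM noise, and the lower bound holds for all ancilla-free protocols.
\end{corollary}

\begin{proof}
Since $\|\cdot\|_1\le d\|\cdot\|_2$, the upper bound is Theorem~\ref{thm:upper} at precision $\epsilon/d$.
For the lower bound, use the family of Case~4 with $\gamma=5\epsilon$.
Strings that differ in $j$ positions give 1-norm distance $2\gamma j/k$, which is at most $2\epsilon$ only if $j\le k/5$.
Lemma~\ref{lem:fano} and Proposition~\ref{prop:capacity} then give $N=\Omega(kd/\gamma^2)=\Omega(d^3/\epsilon^2)$.
\end{proof}

\section{Conclusion}

We have determined the sample complexity of ancilla-free Pauli channel estimation to relative precision in the 2-norm.
It is at most $O(\epsilon^{-3})$ for any number of qubits, and it is $\Theta(\epsilon^{-2})$ for large systems.
Benchmarking sequences of two lengths in random stabilizer bases attain the optimum, in polynomial time and despite unknown SPAM errors.

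Several questions remain.
Our constants are large, and a practical version would need a sharper analysis.
We have not shown that the factor $\log(1/\delta)$, or the additive cost of finding $\eta$, is optimal.
The procedure uses entangled stabilizer states on the $n$ qubits, and the stability assumption becomes more demanding as $n$ grows.
It would be valuable to find the optimal rate for product bases, and its dependence on the size of the SPAM coefficients.
It is also natural to ask how Eq.~\eqref{eq:rate} changes when a few ancillas are available.

\end{document}
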